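# The largest second-order gain in estimating the average growth curve with smooth nonstationary Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An average growth curve $f$ with $\int f''^2\le L^2$ is estimated from $m$ independent curves with Gaussian errors, observed on a common design of mesh $O(1/m)$. The gain of an estimator is the amount by which its maximal integrated mean squared error falls below that of the unsmoothed mean curve. The known expansions for kernel estimators give gains of order $m^{-4/3}$ when the derivative of the covariance jumps along the diagonal, and $m^{-2}$ when the covariance is twice continuously differentiable. We show that no estimator exceeds the first order, and that none exceeds the second if the errors are stationary.

Without stationarity the second order can be exceeded by a power of $m$. Over a ball of covariances of Hölder smoothness $\gamma\ge2$, the largest gain has exact order $m^{-1-\gamma^2/((\gamma+1)(4-\gamma))}$ if $\gamma<\gamma_*=(3+\sqrt{41})/4$. It has order $m^{-2}\log^2m$ at $\gamma_*$ and $m^{-2}$ above $\gamma_*$. For $\gamma\le\gamma_*$, these orders are attained at covariances that are stationary in a strip around the diagonal, by an estimator that uses the smoothness class but not the covariance itself. At the same covariances, local estimators gain only $O(m^{-2})$.

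*Key words:* Growth curve, Nonstationary errors, Second-order minimax risk, Trace norm, Covariance adjustment

## 1 Introduction

In growth studies the same response is recorded many times on each of several units (see von Rosen (1991)). When the errors within a unit form a continuous process, smoothing leaves the leading term of the variance unchanged. Its benefit, and hence the comparison between estimators, lies in the second term of the risk.

Hart and Wehrly (1986) computed this term for kernel estimators with stationary errors, and Ferreira et al. (1997) did so for a parametric nonstationary family. Benhenni and Rachdi (2007) treated general nonstationary covariances, both non-regular and smooth. Benhenni and Degras (2011) extended the expansions to local polynomials. All these results concern local estimators, and the covariance enters them only through its behavior at the diagonal. Minimax results for the mean curve, such as those of Cai and Yuan (2011) and Gupta and Sriperumbudur (2026), concern the order of the first term. We ask how large the second term can be when every estimator is allowed.

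The observations are
$$Y_j(x_i)=f(x_i)+\varepsilon_j(x_i),\qquad j=1,\dots,m,\quad i=1,\dots,n,$$
where $0\le x_1<\dots<x_n\le1$. The $\varepsilon_j$ are independent copies of a centered Gaussian process $\varepsilon$ with covariance $\rho$. Fix $L>0$, and let $\mathcal F$ be the set of curves with $f'$ absolutely continuous and $\int_0^1f''^2\le L^2$. The mean of the $m$ complete curves has integrated risk $m^{-1}\int_0^1\rho(x,x)\,dx$. We therefore define the *gain* of an estimator and the *minimax gain* by
$$G(\widehat f)=\frac1m\int_0^1\rho(x,x)\,dx-\sup_{f\in\mathcal F}\mathbb E\int_0^1(\widehat f-f)^2,\qquad G_m(\rho)=\sup_{\widehat f}G(\widehat f).$$
The last supremum is over all estimators, including those that use $\rho$ and $L$.

Integrating the leading terms in the expansions of Benhenni and Rachdi (2007) and optimizing the bandwidth reduces the risk by an amount of order $m^{-4/3}$ in the non-regular case. In the smooth case the reduction is
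$$\frac{\big(\int_0^1\rho^{(0,2)}(x,x)\,dx\big)^2}{m^2\int_0^1f''^2},\tag{1}$$
provided that the integral in the numerator is negative. (We use the variance expansion at the end of the proof of their Theorem 5. The statement of that theorem in the preprint has the opposite sign.)

We show that the order $m^{-4/3}$ cannot be exceeded. In the smooth case, the integral along the diagonal in (1) must be replaced by the *trace norm* of the operator with kernel $\rho^{(2,0)}$. The two agree in absolute value for stationary errors, but for nonstationary errors the trace norm can be infinite. Our main result determines how large the gain can then be, for designs of mesh $O(1/m)$. Over a ball of $C^2$ covariances the largest gain has order $m^{-5/3}$. Over a ball of $C^\gamma$ covariances it returns to $m^{-2}$ exactly when $\gamma>(3+\sqrt{41})/4\approx2.351$. The extremal covariances coincide with stationary ones for $|x-y|\le1/2$, so the behavior of $\rho$ near the diagonal does not determine the order of the gain. To our knowledge these rates and this threshold are new.

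Several of our tools are classical. Second-order minimax bounds based on a squared cosine prior are due to Levit (1980) and Bickel (1981), and we use them in the form of the van Trees argument (Gill and Levit (1995)). The closest nonparametric result that we know is that of Golubev and Levit (1996) for distribution functions, which corresponds to the non-regular case. Our estimator is a regularized form of the covariance adjustment of Rao (1967). The eigenvalue bound for smooth positive definite kernels is well known (see Reade (1992) and its references). The existence of continuous kernels that are not of trace class goes back to Carleman (1918), and our example adapts the usual lacunary construction to the constraint of positive definiteness. Without that constraint, the classical sufficient condition for $\rho^{(2,0)}$ to be of trace class is $\gamma>5/2$ (Stinespring (1958)).

Section 2 gives a general bound and applies it to non-regular and to stationary errors. Section 3 contains the estimator and the main results. The extremal covariances are constructed in Section 4, and the proofs are in Section 5.

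## 2 The minimax gain with non-regular or stationary error process

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and set $(u\otimes v)e=\langle v,e\rangle u$. The trace norm and the Hilbert–Schmidt norm of an operator are $\|\cdot\|_1$ and $\|\cdot\|_2$. Let
$$\Gamma e=\int_0^1\rho(\cdot,y)e(y)\,dy,\qquad \Lambda e=(\Gamma e)''.$$

**Assumptions:**

**(R)** The covariance $\rho$ is continuous on $[0,1]^2$. Off the diagonal, its partial derivatives up to order two are continuous and bounded.

**(S)** The covariance belongs to $\mathcal C_\gamma(M)$, where $2\le\gamma\le5/2$ and $M>0$. This is the set of covariances in $C^2([0,1]^2)$ whose partial derivatives of orders $0,1,2$ are bounded by $M$ and, if $\gamma>2$, whose second partial derivatives are Hölder continuous with exponent $\gamma-2$ and constant $M$.

**(D)** With $x_0=0$ and $x_{n+1}=1$, the mesh $\delta=\max_{0\le i\le n}(x_{i+1}-x_i)$ satisfies $\delta\le c_0/m$.

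Assumption (R) follows from Assumptions (i)–(iii) of Benhenni and Rachdi (2007), and also from (S). Assumption (D) corresponds to their conditions of a mesh $O(1/n)$ and $m/n=O(1)$. The restriction $\gamma\le5/2$ loses nothing, since smoother covariances belong to some $\mathcal C_{5/2}(M)$.

Under (R), let $\alpha(y)=\rho^{(0,1)}(y,y^-)-\rho^{(0,1)}(y,y^+)$ be the jump function. The second distributional derivative of $\rho(\cdot,y)$ is $\rho^{(2,0)}(\cdot,y)$ minus a point mass $\alpha(y)$ at $y$. Hence
$$\Lambda e=-\alpha e+\int_0^1\rho^{(2,0)}(\cdot,y)e(y)\,dy,$$
and $\Lambda$ is a bounded operator. Under (S) we have $\alpha=0$.

**Theorem 1** *Assume (R). For every $m$, every design and every orthogonal projection $P$ of finite rank,*
$$G_m(\rho)\le\frac{\operatorname{tr}((I-P)\Gamma)}{m}+\frac{\pi^2\|\Lambda P\|_1^2}{L^2m^2}.$$

**Corollary 2** *The following bounds hold for every $m$ and every design.*

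*(a) Under (R), $G_m(\rho)\le Cm^{-4/3}$, where $C$ depends only on $\rho$ and $L$.*

*(b) If $\rho\in C^2([0,1]^2)$, then $G_m(\rho)\le\pi^2\|\Lambda\|_1^2/(L^2m^2)$.*

*(c) If moreover $\rho(x,y)=\rho_0(x-y)$, then $\|\Lambda\|_1=|\rho_0''(0)|$, so that $G_m(\rho)\le\pi^2\rho_0''(0)^2/(L^2m^2)$.*

Thus, for smooth stationary errors, the value of (1) at $\int f''^2=L^2$ can be improved by a factor of at most $\pi^2$.

## 3 Smooth nonstationary error process

For a function $g$, let $\widetilde g$ be the broken line through the points $(x_i,g(x_i))$, with its first and last segments prolonged to $0$ and $1$. For $0<h\le1/4$ put
$$D_hg(y)=\frac{g(y+h)-2g(y)+g(y-h)}{h^2}\,1_{[h,1-h]}(y).$$
Let $\widetilde Y=m^{-1}\sum_j\widetilde Y_j$ and $W_j=\widetilde Y_j-\widetilde Y$. Form the empirical cross-covariance of the second differences with the curves, and its singular value decomposition:
$$\widehat B=\frac1{m-1}\sum_{j=1}^mD_hW_j\otimes W_j=\sum_i\widehat s_i\,\widehat v_i\otimes\widehat u_i,\qquad \widehat s_i>0.$$
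With $\widehat N=\sum_i\widehat s_i$, $\widehat U=\sum_i\widehat u_i\otimes\widehat v_i$ and a tuning constant $A>0$, the estimator is
$$\widehat f_{h,A}=\widetilde Y-\frac{\widehat N}{mA}\,\widehat UD_h\widetilde Y.\tag{2}$$
A symmetric kernel corrects the mean at $x$ by second differences centered at $x$. The operator $\widehat U$ lets the correction use second differences anywhere in the interval, according to their correlation with the error at $x$.

The gain of (2) is controlled by
$$B=\mathbb E(D_h\widetilde\varepsilon\otimes\widetilde\varepsilon),\qquad N_h=\|B\|_1.$$

**Theorem 3** *Assume (S) and (D). There are constants $C_1$ and $m_1$, depending only on $\gamma,M,L,c_0$, with the following property. Let $m\ge m_1$, $m^{-1/(4-\gamma)}\le h\le1/4$, $\eta=(h^{\gamma-4}/m)^{1/2}$ and $A\ge L^2+C_1\eta$. Then*
$$G(\widehat f_{h,A})\ge\frac{N_h^2-C_1\eta(N_h+\eta)}{Am^2}-\frac{C_1}{m^3}.$$

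**Corollary 4** *Fix a covariance $\rho\in C^2([0,1]^2)$ and assume (D). With $h=m^{-1/3}$ and $A=L^2+1/\log m$,*
$$\frac{\|\Lambda\|_1^2}{L^2}\le\liminf_{m\to\infty}m^2G(\widehat f_{h,A})\le\limsup_{m\to\infty}m^2G_m(\rho)\le\frac{\pi^2\|\Lambda\|_1^2}{L^2}.$$
*In particular, $G_m(\rho)=O(m^{-2})$ if and only if $\Lambda$ is of trace class.*

For example, take $\rho(x,y)=e^{x+y}$. Then $\rho^{(0,2)}(x,x)>0$, so smoothing with a symmetric nonnegative kernel increases the variance. Nevertheless, (2) has a positive gain of order $m^{-2}$.

We now come to the main results. Let $\gamma_*=(3+\sqrt{41})/4$ be the positive root of $2\gamma^2-3\gamma-4$, and put
$$\psi_m(\gamma)=\begin{cases}m^{-1-\frac{\gamma^2}{(\gamma+1)(4-\gamma)}},&2\le\gamma<\gamma_*,\\[2pt] m^{-2}\log^2m,&\gamma=\gamma_*,\\[2pt] m^{-2},&\gamma>\gamma_*.\end{cases}$$
In particular $\psi_m(2)=m^{-5/3}$.

**Theorem 5** *Under (S), for every $m\ge2$ and every design,*
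$$G_m(\rho)\le C\psi_m(\gamma),$$
*where $C$ depends only on $\gamma,M,L$. For each fixed covariance $\rho\in C^2([0,1]^2)$, we also have $G_m(\rho)=o(m^{-5/3})$.*

Call an estimator *local* if its value at each $x$ depends only on the observations with $|x_i-x|\le1/4$. This includes kernel and local polynomial estimators with a kernel supported in $[-1,1]$ and any deterministic bandwidth $h_x\le1/4-\delta$.

**Theorem 6** *Let $2\le\gamma\le\gamma_*$ and $M>0$, and assume (D). Let $\widehat f$ be the estimator (2) with $h=m^{-1/(4-\gamma)}$ and $A=L^2+C_1$. There is $c>0$ such that:*

*(a) If $\gamma>2$, there is a fixed $\rho\in\mathcal C_\gamma(M)$ for which $G(\widehat f)\ge c\,\psi_m(\gamma)$ for all large $m$.*

*(b) If $\gamma=2$, then for each large $m$ there is $\rho\in\mathcal C_2(M)$ for which $G(\widehat f)\ge c\,m^{-5/3}$. There is also a fixed $\rho\in\mathcal C_2(M)$ for which $G(\widehat f)\ge c\,m^{-5/3}(\log m)^{-4}$ for all large $m$.*

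*(c) Each of these covariances coincides with a stationary covariance on $|x-y|\le1/2$. Under each of them, every local estimator has gain at most $\pi^2M^2/(L^2m^2)$.*

**Corollary 7** *Let $2\le\gamma\le5/2$ and assume (D). Then, as $m\to\infty$,*
$$\sup_{\rho\in\mathcal C_\gamma(M)}G_m(\rho)\asymp\psi_m(\gamma).$$
*Moreover, $\Lambda$ is of trace class for every $\rho\in\mathcal C_\gamma(M)$ if and only if $\gamma>\gamma_*$.*

**Remark 8**

(1) The larger gain comes from estimating the whole curve at once. Under (S), at every point $x$, every estimator satisfies
$$\sup_{f\in\mathcal F}\mathbb E(\widehat f(x)-f(x))^2\ge\frac{\rho(x,x)}m-\frac{\pi^2M^2}{L^2m^2}.$$
This is shown at the end of the proof of Theorem 1.

(2) The upper bounds on the gain hold a fortiori for the maximal risk over any family of error laws with covariance $\rho$ that contains the Gaussian law. If $\rho$ is known, one can replace $\widehat B$ by $B$ in (2). The estimator is then linear, its risk depends on the error law only through $\rho$, and the proof of Theorem 3 applies with $\widehat B-B=0$. So with known $\rho$ the lower bounds on the gain do not require normality.

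(3) The results are asymptotic, and we make no claim about the size of the improvement for moderate $m$.

## 4 Covariances that are stationary near the diagonal

The construction correlates slow oscillations early in the interval with fast oscillations late in it. A curve in $\mathcal F$ has little energy at high frequencies. The late oscillations of the mean curve therefore carry information about its early errors.

Let $w_1$ be a $C^\infty$ function with compact support in $(0,1/4)$ and equal to $1$ on $[0.09,0.21]$. Let $w_2(y)=w_1(1-y)$. Put
$$R=\kappa\,(\chi*\chi*\chi),\qquad\chi(t)=(1-6|t|)_+^2,$$
where $\kappa$ is a large constant. The function $R$ is even and vanishes outside $[-1/2,1/2]$. Let $\sigma_p=\pm1$ be the Rudin–Shapiro signs. They satisfy (Rudin (1959))
$$\sup_t\Big|\sum_{p=0}^{r-1}\sigma_pe^{ipt}\Big|\le\sqrt{2r}\quad\text{whenever $r$ is a power of }2.\tag{3}$$

Write $\omega_p=10\pi p$. For $l\ge1$ let
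$$r=r_l=2^l,\qquad k=k_l=\lceil r^{1+1/\gamma}\rceil,\qquad u_l^2=r^{-1-\gamma},\qquad v_l^2=r^{-1}k^{-\gamma},$$
with $u_l,v_l>0$, and define
$$S_l(t)=R(t)\sum_{p=0}^{r-1}\big\{u_l^2\cos(\omega_{r+p}t)+v_l^2\cos(\omega_{k+p}t)\big\},$$
$$H_l(x,y)=u_lv_l\,w_1(x)w_2(y)\sum_{p=0}^{r-1}\sigma_p\cos(\omega_{r+p}x)\cos(\omega_{k+p}y).$$
For weights $z_l\ge0$, set
$$\rho_0(t)=\sum_{l\ge1}z_lS_l(t),\qquad \rho(x,y)=\rho_0(x-y)+\sum_{l\ge1}z_l\{H_l(x,y)+H_l(y,x)\}.\tag{4}$$

**Lemma 9** *Let $2\le\gamma\le5/2$ and let $\kappa$ be large enough. There is $z_*=z_*(\gamma,M)>0$ with the following property. Suppose that $\sup_lz_l\le z_*$ if $\gamma>2$, and that $\sum_lz_l\le z_*$ if $\gamma=2$. Then $\rho(x,y)$ and $\rho_0(x-y)$ are covariances in $\mathcal C_\gamma(M)$, and they coincide for $|x-y|\le1/2$.*

Unless all the weights vanish, $\rho_0$ is not constant, so $\rho_0''(0)<0$. These covariances therefore satisfy Assumption (iv) of Benhenni and Rachdi (2007).

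## 5 Proofs

Under (R), $\mathbb E(\varepsilon(x)-\varepsilon(y))^2\le C|x-y|$, so we may take $\varepsilon$ to have continuous paths. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$, padded with zeros if the rank is finite, and let $P_r$ project on the first $r$ eigenfunctions. Recall that
$$\sum_{i>r}\lambda_i\le\mathbb E\|\varepsilon-X\|^2\tag{5}$$
whenever $X$ takes its values in a fixed subspace of dimension $r$. We also use
$$\|\mathbb E(X\otimes X')\|_1\le(\mathbb E\|X\|^2\,\mathbb E\|X'\|^2)^{1/2}.\tag{6}$$
Under (S), the positive constants $c,C$ depend only on $\gamma,M,L$ and, when (D) is assumed, on $c_0$.

### Proof of Theorem 1

We may give the statistician the complete curves. Let $\bar Y$ be their mean. Choose an orthonormal basis $e_1,\dots,e_r$ of the range of $P$ that diagonalizes $P\Lambda^*\Lambda P$. The functions $\Lambda e_i$ are orthogonal, and their norms $s_i$ add up to $\|\Lambda P\|_1$.

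Let $\tau_i>0$ satisfy $\sum_i\tau_i^2s_i^2\le L^2$. Then $f_\theta=\sum_i\theta_i\Gamma e_i$ belongs to $\mathcal F$ whenever $|\theta_i|\le\tau_i$ for all $i$. On this box take the prior density
$$q(\theta)=\prod_i\frac1{\tau_i}\cos^2\frac{\pi\theta_i}{2\tau_i},\qquad\text{for which}\quad\int\frac{(\partial_iq)^2}q=\frac{\pi^2}{\tau_i^2}.$$
By the Cameron–Martin formula, the likelihood with respect to $\theta=0$ is
$$p_\theta=\exp\Big(m\sum_i\theta_i\langle\bar Y,e_i\rangle-\frac m2\sum_{i,i'}\theta_i\theta_{i'}\langle\Gamma e_i,e_{i'}\rangle\Big).$$
Hence $\partial_ip_\theta=mZ_ip_\theta$, where $Z_i=\langle\bar Y-f_\theta,e_i\rangle$. Since $q$ vanishes on the boundary of the box, integration by parts gives, under the joint law of $\theta$ and the data,
$$\mathbb E(Z_i\mid\text{data})=-m^{-1}\,\mathbb E(\partial_iq/q\mid\text{data}).$$
Therefore every estimator satisfies
$$\mathbb E\langle\widehat f-f_\theta,e_i\rangle^2\ge\mathbb E\operatorname{var}(Z_i\mid\text{data})\ge\frac{\langle\Gamma e_i,e_i\rangle}m-\frac{\pi^2}{m^2\tau_i^2}.$$
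Summing over $i$ shows that the maximal risk is at least $\operatorname{tr}(P\Gamma)/m-\pi^2m^{-2}\sum_i\tau_i^{-2}$. To conclude, take $\tau_i^{-2}=L^{-2}(s_i+\xi)\sum_{i'}(s_{i'}+\xi)$ and let $\xi\downarrow0$.

For Remark 8(1), use the same argument with $f_\theta=\theta\rho(\cdot,x)$, $|\theta|\le L/M$, and $Z=\bar Y(x)-f_\theta(x)$. ∎

### Proof of Corollary 2

(a) Approximating $\varepsilon$ by a step function on $r$ equal cells gives $\sum_{i>r}\lambda_i\le C/r$, by (5). Since $\Lambda$ is bounded, $\|\Lambda P_r\|_1\le Cr$. Apply Theorem 1 with $P=P_r$ and $r=\lceil m^{1/3}\rceil$.

(b) Apply Theorem 1 with $P=P_r$, use $\|\Lambda P_r\|_1\le\|\Lambda\|_1$, and let $r\to\infty$.

(c) Here $-\rho^{(2,0)}=\rho^{(1,1)}$, which is the covariance of the quadratic mean derivative $\varepsilon'$. Thus $-\Lambda$ is a positive operator with trace $-\rho_0''(0)$. ∎

The remaining proofs use the following estimates.

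**Lemma 10** *Assume (S). Let $0<h\le1/4$, let $g'$ be absolutely continuous with $g''\in L^2$, and consider any design with $n\ge2$ and mesh $\delta$.*

*(a) $\|D_hg\|\le\|g''\|$ and $\mathbb E\|D_h\varepsilon\|^2\le Ch^{\gamma-4}$.*

*(b) $\|\Lambda-D_h\Gamma\|_2\le Ch^{\gamma-2}$. For fixed $\rho$ this norm tends to $0$ with $h$, also when $\gamma=2$.*

*(c) $\|\widetilde g-g\|\le C\delta^2\|g''\|$, $\ \mathbb E\|\widetilde\varepsilon-\varepsilon\|^2\le C\delta^\gamma$, $\ |\mathbb E\|\widetilde\varepsilon\|^2-\operatorname{tr}\Gamma|\le C\delta^2$, and $\mathbb E\|(\widetilde\varepsilon)'\|^2\le M$.*

*(d) $\sum_{i\ge r}\lambda_i\le Cr^{-\gamma}$ for $r\ge1$. For fixed $\rho$ this sum is $o(r^{-2})$, also when $\gamma=2$.*

*Proof.* The process $\varepsilon'$ has covariance $\rho^{(1,1)}$, so
$$\mathbb E(\varepsilon'(s)-\varepsilon'(t))^2\le C|s-t|^{\gamma-2}.\tag{7}$$
For $y\in[h,1-h]$,
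$$D_hg(y)=\int_{-1}^1(1-|t|)\,g''(y+ht)\,dt,\qquad D_h\varepsilon(y)=h^{-2}\int_0^h\{\varepsilon'(y+t)-\varepsilon'(y-t)\}\,dt.$$
These formulas give (a). Apply the first one to $g=\rho(\cdot,x)$. The kernel of $\Lambda-D_h\Gamma$ is then bounded by the modulus of continuity of $\rho^{(2,0)}$ at $h$, except on two strips of total area $2h$, where it is bounded by $M$. Since $h^{1/2}\le h^{\gamma-2}$, this proves (b).

Each segment of the broken line lies over an interval $J_i\supset[x_i,x_{i+1}]$ of length at most $3\delta$. For $y\in J_i$,
$$g(y)-\widetilde g(y)=\int_{x_i}^y\frac1{x_{i+1}-x_i}\int_{x_i}^{x_{i+1}}\{g'(s)-g'(t)\}\,dt\,ds.$$
Hence $|g-\widetilde g|\le|J_i|\int_{J_i}|g''|$ on $J_i$, which gives the first bound in (c). The same identity for $\varepsilon$, together with (7), gives the second. With $g=\rho(\cdot,y)$ it gives $|\operatorname{cov}(\widetilde\varepsilon(y)-\varepsilon(y),\varepsilon(y))|\le C\delta^2$, and the third bound follows. The fourth holds because the slopes of $\widetilde\varepsilon$ are averages of $\varepsilon'$.

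Finally, (d) follows from (5) and the second bound in (c), applied to an equally spaced design. For fixed $\rho$, the left side of (7) tends to $0$ uniformly as $|s-t|\to0$, which gives $o(r^{-2})$. ∎

### Proof of Theorem 3

We have $m^{-1/2}\le\eta\le1$ and $h\ge m^{-2/3}$. Thus $\delta\le h$ and $\delta^2/h^2\le C\eta$ for large $m$. The operator $D_h$ has norm at most $4h^{-2}$ on $L^2$. Lemma 10 therefore gives, for $f\in\mathcal F$,
$$V:=\mathbb E\|D_h\widetilde\varepsilon\|^2\le Ch^{\gamma-4}=Cm\eta^2,\qquad\|D_h\widetilde f\|\le L+C\eta.\tag{8}$$
Consequently, if $C_1$ is large enough,
$$\mathbb E\|D_h\widetilde Y\|^2=\|D_h\widetilde f\|^2+V/m\le A.$$
By Lemma 10(c), we also have $\mathbb E\|\widetilde Y-f\|^2\le\operatorname{tr}\Gamma/m+Cm^{-3}$.

By normality, $\widehat B$ is independent of $\widetilde Y$ and is distributed as the average of $m-1$ independent copies of $D_h\widetilde\varepsilon\otimes\widetilde\varepsilon$. Put
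$$\Delta=\|\widehat B-B\|_1+m\,\|\widetilde f-f\|\,\|D_h\widetilde f\|.$$
The operator $\widehat U$ is a contraction with $\operatorname{tr}(\widehat U\widehat B)=\widehat N$. Hence
$$\mathbb E\big(\langle\widetilde Y-f,\widehat UD_h\widetilde Y\rangle\mid\widehat B\big)=\langle\widetilde f-f,\widehat UD_h\widetilde f\rangle+\frac{\operatorname{tr}(\widehat UB)}m\ge\frac{\widehat N-\Delta}m.$$
Expanding the squared error of (2) gives
$$\mathbb E\big(\|\widehat f_{h,A}-f\|^2\mid\widehat B\big)\le\mathbb E\|\widetilde Y-f\|^2-\frac{\widehat N^2-2\widehat N\Delta}{Am^2}.$$
Since $\widehat N\ge N_h-\Delta$,
$$\widehat N^2-2\widehat N\Delta=(\widehat N-\Delta)^2-\Delta^2\ge(N_h-2\Delta)_+^2-\Delta^2\ge N_h^2-4N_h\Delta-\Delta^2.$$

It remains to show that $\mathbb E\Delta^2\le C\eta^2$. The second term of $\Delta$ is at most $C/m\le C\eta$. For the first, use the orthonormal basis $\phi_0=1$, $\phi_i(x)=\sqrt2\cos(\pi ix)$, and let $\mu_i=\mathbb E\langle\widetilde\varepsilon,\phi_i\rangle^2$. We have $\mu_0\le C$ and
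$$\sum_i\pi^2i^2\mu_i=\mathbb E\|(\widetilde\varepsilon)'\|^2\le M,$$
so $\sum_i\sqrt{\mu_i}\le C$ by the Cauchy–Schwarz inequality. The Gaussian fourth moment formula gives
$$\mathbb E\|(\widehat B-B)\phi_i\|^2\le\frac{\mathbb E\big(\langle\widetilde\varepsilon,\phi_i\rangle^2\|D_h\widetilde\varepsilon\|^2\big)}{m-1}\le\frac{3\mu_iV}{m-1}.$$
As $\|\widehat B-B\|_1\le\sum_i\|(\widehat B-B)\phi_i\|$, Minkowski's inequality and (8) yield $\mathbb E\|\widehat B-B\|_1^2\le CV/m\le C\eta^2$. ∎

### Proof of Corollary 4

The upper bound is Corollary 2(b). For the lower bound, apply Theorem 3 with $\gamma=2$. Here $\eta=m^{-1/6}$, so $A\ge L^2+C_1\eta$ for large $m$. We have
$$B-D_h\Gamma=\mathbb E\{D_h\widetilde\varepsilon\otimes(\widetilde\varepsilon-\varepsilon)\}+\mathbb E\{D_h(\widetilde\varepsilon-\varepsilon)\otimes\varepsilon\}.\tag{9}$$
By (6), (8) and Lemma 10(c), the trace norm of this operator is at most $C\delta h^{-2}\to0$. With Lemma 10(b), this shows that $B\to\Lambda$ in Hilbert–Schmidt norm. Each singular value therefore converges, and Fatou's lemma gives $\liminf N_h\ge\|\Lambda\|_1$, whether or not the right side is finite. Since $\eta\to0$ and $A\to L^2$, the result follows. ∎

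### Proof of Theorem 5

Put
$$b=\frac{4+3\gamma-2\gamma^2}{2\gamma},\qquad d=\gamma+2b=\frac{(\gamma+1)(4-\gamma)}\gamma.\tag{10}$$
The sign of $b$ is that of $\gamma_*-\gamma$.

Let $l\ge0$ and $r=2^l$, and let $Q_l$ project on the eigenfunctions with indices $r\le i<2r$. We have $D_h\Gamma Q_l=\mathbb E(D_h\varepsilon\otimes Q_l\varepsilon)$ and $\|Q_l\|_2=\sqrt r$. By (6) and Lemma 10, for every $0<h\le1/4$,
$$\|\Lambda Q_l\|_1\le\|D_h\Gamma Q_l\|_1+\sqrt r\,\|\Lambda-D_h\Gamma\|_2\le C\big(h^{\gamma/2-2}r^{-\gamma/2}+r^{1/2}h^{\gamma-2}\big).$$
For $h=r^{-1-1/\gamma}/4$, both terms are of order $r^b$. Hence $\|\Lambda Q_l\|_1\le C2^{lb}$.

Choose $l_0$ with $2^{l_0}\le m^{1/d}<2^{l_0+1}$, and let $P=Q_0+\dots+Q_{l_0}$. By Lemma 10(d),
$$\operatorname{tr}((I-P)\Gamma)\le Cm^{-\gamma/d}=Cm^{-1+2b/d}.$$
Theorem 1 now gives
$$G_m(\rho)\le\frac C{m^2}\Big\{m^{2b/d}+\Big(\sum_{l=0}^{l_0}2^{lb}\Big)^2\Big\}.$$
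The expression in braces is $O(m^{2b/d})$, $O(\log^2m)$ or $O(1)$ according as $b>0$, $b=0$ or $b<0$. Since $-2+2b/d=-1-\gamma/d$, this is the first assertion.

For fixed $\rho\in C^2$, Theorem 1 with $P=P_r$ and Lemma 10(d) give
$$G_m(\rho)\le\frac{o(r^{-2})}m+\frac{\pi^2r\|\Lambda\|_2^2}{L^2m^2}.$$
Take $r=\lceil\xi m^{1/3}\rceil$, let $m\to\infty$, and then let $\xi\downarrow0$. ∎

### Proof of Lemma 9

The two kernels coincide for $|x-y|\le1/2$, because the supports of $w_1$ and $w_2$ are more than $1/2$ apart.

*Positive definiteness.* In this proof a hat denotes the Fourier transform. The transform of $(1-|t|)_+^2$ is $4(\omega-\sin\omega)/\omega^3$, which is bounded above and below by positive multiples of $(1+\omega^2)^{-1}$. Thus $\widehat R(\omega)\asymp\kappa(1+\omega^2)^{-3}$, and in particular $R\in C^4$. Let $w$ be $w_1$ or $w_2$. For any finite signed measure $\mu$, the Cauchy–Schwarz inequality gives
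$$\Big(\int w\,d\mu\Big)^2\le\Big(\frac1{2\pi}\int\frac{|\widehat w|^2}{\widehat R}\Big)\iint R(x-y)\,d\mu(x)\,d\mu(y).$$
Choose $\kappa$ so that the first factor on the right is at most $1$. Then $R(x-y)-w(x)w(y)$ is positive semidefinite. By the Schur product theorem, so is
$$\begin{aligned}&R(x-y)\cos\omega(x-y)-w(x)w(y)\cos\omega x\,\cos\omega y\\&\qquad=\{R(x-y)-w(x)w(y)\}\cos\omega(x-y)+w(x)w(y)\sin\omega x\,\sin\omega y.\end{aligned}$$
Hence $S_l(x-y)$ is positive semidefinite. Moreover, $S_l(x-y)+H_l(x,y)+H_l(y,x)$ is the sum of a positive semidefinite kernel and $\sum_pg_p(x)g_p(y)$, where
$$g_p(x)=u_lw_1(x)\cos(\omega_{r+p}x)+\sigma_pv_lw_2(x)\cos(\omega_{k+p}x).$$

*Smoothness.* The trigonometric sum in $H_l$ equals
$$\frac12\sum_\pm\operatorname{Re}\Big\{e^{i(\omega_rx\pm\omega_ky)}\sum_{p=0}^{r-1}\sigma_pe^{10\pi ip(x\pm y)}\Big\}.$$
By (3) it is bounded by $\sqrt{2r}$. By Bernstein's inequality, its partial derivatives of order $\nu$ are bounded by $Ck^\nu\sqrt r$. Also $u_lv_l\sqrt r=r^{-(1+\gamma)/2}k^{-\gamma/2}\le Ck^{-\gamma}$. Bounding $S_l$ term by term, we obtain for $0\le\nu\le3$
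$$\sup|\partial^\nu H_l|\le Ck_l^{\nu-\gamma},\qquad\sup|S_l^{(\nu)}|\le C(r_l^{\nu-\gamma}+k_l^{\nu-\gamma}).$$

If $\gamma=2$, the series (4) therefore converge in $C^2$, with norms at most $C\sum_lz_l$. If $\gamma>2$, they converge in $C^2$ with norms at most $C\sup_lz_l$. In that case the increments of their second derivatives over a distance $t$ are at most
$$C\sup_lz_l\cdot\sum_l\big\{r_l^{2-\gamma}\min(1,r_lt)+k_l^{2-\gamma}\min(1,k_lt)\big\}\le C\,t^{\gamma-2}\sup_lz_l,$$
because $r_l$ and $k_l$ grow geometrically and $2<\gamma<3$. It remains to take $z_*$ small enough. ∎

### Proof of Theorem 6

Let $\rho$ be given by (4), with weights as in Lemma 9, and let $b,d$ be as in (10). Here $h=m^{-1/(4-\gamma)}$ and $\eta=1$. By Theorem 3, there is a constant $C_2$ such that, for large $m$,
$$G(\widehat f)\ge cN_h^2/m^2\quad\text{whenever }N_h\ge C_2.\tag{11}$$
We bound $N_h$ from below by testing $B$ against a contraction.

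Let $I_1=[0.1,0.2]$ and $I_2=[0.8,0.9]$. Each of the two families
$$e_p(x)=\sqrt{20}\cos(\omega_px)1_{I_1}(x),\qquad e_p^*(y)=\sqrt{20}\cos(\omega_py)1_{I_2}(y),\qquad p\ge1,$$
is orthonormal. The integer blocks $[r_l,2r_l)$ are disjoint. So are the blocks $[k_l,k_l+r_l)$, since $k_l+r_l-1<2r_l^{1+1/\gamma}\le k_{l+1}$. Hence
$$T=-\sum_{l\in\mathcal L_m}\sum_{p=0}^{r_l-1}\sigma_p\,e_{r_l+p}\otimes e^*_{k_l+p},\qquad\mathcal L_m=\{l:\ m^{1/(2d)}\le2^l\le m^{1/d}/64\},$$
is a contraction, and $N_h\ge\operatorname{tr}(TB)$.

*The main term.* For $x\in I_1$ and $y\in[0.79,0.91]$, we have $\rho_0(x-y)=0$, $H_l(y,x)=0$ and $w_1(x)=w_2(y)=1$. For such $y$, orthogonality gives
$$\Gamma e_{r_l+p}(y)=\frac{z_lu_lv_l\sigma_p}{\sqrt{20}}\cos(\omega_{k_l+p}y).$$
Once $h\le0.01$, it follows that
$$\operatorname{tr}(TD_h\Gamma)=\frac1{20}\sum_{l\in\mathcal L_m}z_lu_lv_l\sum_{p=0}^{r_l-1}\frac4{h^2}\sin^2\frac{\omega_{k_l+p}h}2.$$
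Since $(1+1/\gamma)/d=1/(4-\gamma)$, we have $\omega_{k_l+p}h\le20\pi/64<1$ throughout this sum. Therefore
$$\operatorname{tr}(TD_h\Gamma)\ge c\sum_{l\in\mathcal L_m}z_lu_lv_lr_lk_l^2=c\sum_{l\in\mathcal L_m}z_lr_l^{-\gamma/2}k_l^{2-\gamma/2}\ge c\sum_{l\in\mathcal L_m}z_l2^{lb}.$$

*The discretization error.* Let $\Pi$ be the orthogonal projection on the range of $T$. By (9),
$$\operatorname{tr}(TB)-\operatorname{tr}(TD_h\Gamma)=\mathbb E\langle TD_h\widetilde\varepsilon,\widetilde\varepsilon-\varepsilon\rangle+\mathbb E\langle TD_h(\widetilde\varepsilon-\varepsilon),\Pi\varepsilon\rangle.$$
By (8) and Lemma 10(c), the first term is $O(m^{(1-\gamma)/2})=o(1)$. For the second, note that $\sin(\omega_px)$ vanishes at both ends of $I_1$, so that
$$\langle\varepsilon,e_p\rangle=-\omega_p^{-1}\int_{I_1}\varepsilon'(x)\sqrt{20}\sin(\omega_px)\,dx.$$
The range of $T$ is spanned by functions $e_p$ with $p\ge m^{1/(2d)}$. Bessel's inequality thus gives $\mathbb E\|\Pi\varepsilon\|^2\le Cm^{-1/d}$. The second term is then bounded in absolute value by $Ch^{-2}\delta^{\gamma/2}m^{-1/(2d)}\le Cm^a$, where
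$$a=\frac2{4-\gamma}-\frac\gamma2-\frac1{2d}=\frac1{2(4-\gamma)}\Big\{(\gamma-2)^2-\frac\gamma{\gamma+1}\Big\}<0.$$
We have proved that, uniformly over the weights allowed in Lemma 9,
$$N_h\ge c\sum_{l\in\mathcal L_m}z_l2^{lb}-o(1).\tag{12}$$

For large $m$, the set $\mathcal L_m$ has at least $c\log m$ elements, and its largest element $l_m$ satisfies $2^{l_m}\ge m^{1/d}/128$.

(a) Take $z_l=z_*$ for all $l$. Then (12) gives $N_h\ge cm^{b/d}$ if $\gamma<\gamma_*$, and $N_h\ge c\log m$ if $\gamma=\gamma_*$. Now apply (11).

(b) Here $b=1/2$ and $d=3$. Taking $z_{l_m}=z_*$ and all other weights zero gives $N_h\ge cm^{1/6}$. Taking $z_l=z_*/(2l^2)$ for all $l$ gives $N_h\ge cm^{1/6}(\log m)^{-2}$. Apply (11) in both cases.

(c) The first statement is part of Lemma 9. For each $x$ and $f$, the observations with $|x_i-x|\le1/4$ have the same law under $\rho(x,y)$ and under $\rho_0(x-y)$. The two covariances also have the same diagonal. A local estimator therefore has the same gain under both, and Corollary 2(c) applies with $|\rho_0''(0)|\le M$. ∎

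### Proof of Corollary 7

The upper bound is Theorem 5. For $\gamma\le\gamma_*$, the lower bound is Theorem 6. For $\gamma>\gamma_*$, it follows from Corollary 4 applied to a small multiple of $\cos(x-y)$.

By Theorems 5 and 6, $m^2G_m(\rho)$ is bounded for every fixed $\rho\in\mathcal C_\gamma(M)$ exactly when $\gamma>\gamma_*$. Corollary 4 turns this into the assertion about $\Lambda$. ∎
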